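# Deciding Instrument Validity in Additive Nonlinear Models with a Scalar Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of a single instrumental variable are one-sided. A rejection does not say which assumption failed or what the causal effect is, and a pass does not show that the instrument is valid. We study these questions in the additive nonlinear, non-constant effects (ANINCE) model with a scalar, light-tailed confounder that acts nonlinearly. All structural functions and noise distributions are unknown. The instrument may be discrete or continuous, may depend on the confounder, and may affect the outcome directly. We prove that the observed distribution determines the causal effect, the direct effect, and the joint law of instrument and confounder, unless three ingredients of the model all satisfy one universal differential equation. For analytic models the exceptional triples depend on finitely many parameters, and we show that exceptions exist. Exogeneity and exclusion are therefore generically decidable, each separately. We also give explicit identification conditions for three kinds of invalid instrument. For a randomized continuous instrument with an additive direct effect, there are no exceptions.

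## 1 Introduction

An instrumental variable (IV) $Z$ makes it possible to learn the effect of a treatment $X$ on an outcome $Y$ despite an unmeasured confounder $U$. Three conditions are normally required:

- $\mathcal C1$ (*relevance*): $Z$ affects $X$.
- $\mathcal C2$ (*exogeneity*): $Z$ is independent of $U$.
- $\mathcal C3$ (*exclusion*): $Z$ affects $Y$ only through $X$.

The last two are usually defended by subject knowledge, and it is a long-standing question how far data can replace that defense.

For discrete treatments, validity implies inequalities on the observed distribution (Pearl, 1995; Kitagawa, 2015). For continuous treatments it is untestable without further structure (Gunsilius, 2021). In additive models, Chu et al. (2001) showed that an exogenous instrument can be tested up to one ambiguity: a direct effect proportional to the first stage goes undetected.

Guo et al. (2024) introduced the ANINCE model with the aim of determining from $(Z,X,Y)$ whether $\mathcal C1$–$\mathcal C3$ hold. Their Auxiliary-based Independence Test (AIT) checks whether $Y-h(X)$ is independent of $Z$ for a fitted $h$. Guo et al. (2026) treat sets of instruments in a similar way. The AIT condition is necessary for validity. Its sufficiency rests on a non-degeneracy assumption which, for positive smooth densities, restates the dependence to be detected. The ambiguity of Chu et al. remains, and a rejection leaves the causal effect unknown.

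Other work recovers causal effects without a valid instrument. It relies on linear equations (Lewbel et al., 2024), jointly Gaussian errors (Li et al., 2024), a discrete confounder (Burauel et al., 2024), two partly valid instruments (Bruneel-Zupanc and Beyhum, 2024), or a proxy (Vollmer et al., 2026). Closest to our setting are Janzing et al. (2009) and Schennach and Hu (2013). They consider a scalar latent variable acting nonlinearly on two observed variables with unknown additive noises, and the latter prove identification. In that model neither observed variable affects the other.

We show that the aim of Guo et al. can be reached when the confounder is scalar and acts nonlinearly. Our contributions are as follows.

1. We show that the unknown outcome noise can be removed, so that observational equivalence implies a pointwise functional equation (Proposition 1).
2. We prove that the model is generically identified, however invalid the instrument is (Theorem 1). It suffices for *one* of three ingredients to be generic.
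3. We give explicit conditions for instruments that may violate exclusion only, exogeneity only, or both (Theorems 2–4). Theorem 2 removes the ambiguity of Chu et al. within our model class.
4. We derive confidence sets for the causal effect and for the size of each violation (Corollary 1).

Section 2 sets up the model. Section 3 contains the identification results, Section 4 treats finite data, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

"Smooth" means infinitely differentiable, and $\overset d=$ denotes equality in distribution. When two models are compared, the objects of the second carry a tilde. Statements about values $z$ hold for almost every $z$ under the law of $Z$.

### 2.2 ANINCE Models with a Scalar Confounder

We consider
$$
X=g(Z)+\varphi(U)+\varepsilon_X,\qquad Y=f(X,Z)+U+\varepsilon_Y, \tag{1}
$$
where $(Z,U)$, $\varepsilon_X$ and $\varepsilon_Y$ are mutually independent. The candidate instrument $Z$ is any random vector, and the other variables are real. The functions $g$ and $f$ are measurable, and $f$ is smooth in $x$.

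Model (1) contains the ANINCE models with a scalar confounder whose effect on $Y$ is a diffeomorphism of $\mathbb R$, since that effect can be renamed $U$. Here $\mathcal C1$ says that $g(Z)$ is not constant, $\mathcal C2$ that $Z$ is independent of $U$, and $\mathcal C3$ that $f(x,z)$ does not depend on $z$.

**Assumption 1 (Smoothness and Nonlinearity).** The noise $\varepsilon_X$ has density $e^{m}$, and $U$ given $Z=z$ has density $e^{L_z}$. The functions $m$, $L_z$ and $\varphi$ are smooth on $\mathbb R$. Neither $m$ nor $\varphi$ is affine on any interval, and $\varphi'$ is not periodic.

**Assumption 2 (Light-Tailed Confounder).** $\mathbb E\,e^{cU^2}<\infty$ for some $c>0$.

**Assumption 3 (Completeness for Exponentials).** There is no $\zeta\in\mathbb C$ with $\mathbb E[e^{\zeta U}\mid X,Z]=0$ almost surely.

Let $\mathfrak M$ be the class of models (1) satisfying Assumptions 1–3. The law of $\varepsilon_Y$ is unrestricted.

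**Remark 1.** Assumption 3 holds if the characteristic function of $\varepsilon_X$ has no zeros and $\varphi$ is strictly monotone or equals $u^k$ with $k\ge2$. Indeed, its failure would give $\mathbb E[e^{\zeta U}e^{i\eta\varphi(U)}]=0$ for all real $\eta$. Hence $\mathbb E[e^{\zeta U}\mathbf 1\{\varphi(U)\in J\}]=0$ for every open interval $J$. This is impossible when $\varphi^{-1}(J)$ is nonempty and has small diameter.

**Definition 1 (Identification).** Two models are *equivalent* if they give the same law of $(Z,X,Y)$. They *agree up to constants* if $f-\tilde f$ and $g-\tilde g$ are constant and $(Z,\tilde U)\overset d=(Z,U+c)$ for some $c$. A model is *identified* in a class if it agrees up to constants with every equivalent model in that class.

**Our Goal.** We want to know when a model in $\mathfrak M$ is identified. In that case the observed law settles each of $\mathcal C1$, $\mathcal C2$ and $\mathcal C3$. It also determines every contrast $f(x,z)-f(x',z')$, whether or not $Z$ is valid.

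## 3 Identification and Its Implications for IV Validity

### 3.1 A Functional Equation for Equivalent Models

**Motivating Examples.** Let $Z,U,\varepsilon_X,\varepsilon_Y$ be independent standard normal variables, and let
$$
X=Z+\varphi(U)+\varepsilon_X,\qquad Y=X+aZ+U+\varepsilon_Y .
$$
Since $Y-(1+a)X$ is independent of $Z$, a residual independence test cannot detect the direct effect $a$.

- If $\varphi(u)=u$, the ambiguity is real. We have $Y=2X+(a-1)Z-\varepsilon_X+\varepsilon_Y$, which is again of the form (1), with confounder $-\varepsilon_X$ and treatment noise $U$.
- If $\varphi(u)=u^3$, this exchange is unavailable. Theorem 2 will show that $a$ is identified among models with an exogenous instrument and an additive direct effect.

The first difficulty is that two equivalent models might divide the outcome error differently between $U$ and $\varepsilon_Y$. Nonlinearity prevents this.

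**Proposition 1 (Removal of the Outcome Noise).** *Let $M,\tilde M\in\mathfrak M$ be equivalent. There is a constant $a$ such that, with $b=f-\tilde f+a$,*
$$
(Z,X,\tilde U)\overset d=\big(Z,X,U+b(X,Z)\big). \tag{2}
$$
*Consequently, for almost every $z$ and all $(x,u)\in\mathbb R^2$, with $\tilde u=u+b(x,z)$,*
$$
L_z(u)+m\big(x-g(z)-\varphi(u)\big)=\tilde L_z(\tilde u)+\tilde m\big(x-\tilde g(z)-\tilde\varphi(\tilde u)\big). \tag{3}
$$

*Proof.* See Appendix A.1. ∎

The proof first reduces the discrepancy to a Gaussian factor by Hadamard's theorem, a tool that Gassiat et al. (2022) use for deconvolution with unknown noise. It then shows that a Gaussian factor would force one of $\varphi,\tilde\varphi$ to be affine.

### 3.2 Implications for Arbitrary Instruments

Equation (3) is an identity in two variables between seven functions of one variable. Our main result says that its nontrivial solutions are rare.

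**Theorem 1 (Generic Identification).** *There is a nonzero polynomial $\mathcal P$ in $34$ variables, with integer coefficients and independent of the model, with the following property. Call a smooth function $w$ **special** if $\mathcal P(w',\dots,w^{(34)})=0$ on some open interval. Suppose that $M\in\mathfrak M$ is not identified in $\mathfrak M$. Then, for a set of $z$ of positive probability:*

1. *each of $\varphi$, $m$ and $L_z$ is special;*
2. *if these three functions are real-analytic, the triple $(\varphi,m,L_z)$ lies in a fixed family with at most $36$ real parameters, in which all Taylor coefficients of positive order are rational functions of the parameters.*

*Proof.* See Appendix A.3. ∎

Special functions are exceptional. If $w$ is analytic, the first $34$ derivatives at $0$ of
$$
w(u)+e^{-u^2}\sum_{j=1}^{34}c_ju^j
$$
are an invertible affine function of $c$. So the perturbed function is special only for $c$ in a proper algebraic subset of $\mathbb R^{34}$.

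One non-special $\varphi$ gives identification for all noise laws, all laws of $(Z,U)$, and all $f$ and $g$ allowed in $\mathfrak M$. One non-special $m$ does the same for all $\varphi$. Relevance is not used, so the theorem also covers a confounded pair $(X,Y)$ with no instrument.

Genericity expressed through a differential equation goes back to Hoyer et al. (2008), for unconfounded additive noise models. Their equation for one ingredient depends on the others, whereas $\mathcal P$ is universal. Our proof adapts Abel's elimination method from web geometry (Pereira and Pirio, 2015) to a case in which the web itself is unknown.

The exceptional set is not empty.

**Example 1 (A Non-Identified Model).** Let $g$ be bounded, $m(e)=e-\exp(e)$ and $\varphi(u)=-\log(1+u^2)$. Let $U$ given $Z=z$ have density proportional to $(1+u^2)^{-1}\exp\{-e^{-g(z)}(u-1)^2\}$. The density of $(X,U)$ given $z$ is then proportional to
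$$
e^{x}\exp\big\{-e^{-g(z)}\big[(u-1)^2+e^x(1+u^2)\big]\big\}.
$$
Thus $U$ given $(X,Z)$ is Gaussian with mean $1/(1+e^X)$, and Assumptions 1–3 hold. Put $\tilde U=U-2/(1+e^X)$. By conditional symmetry, $(Z,X,\tilde U)\overset d=(Z,X,-U)$. Hence $\tilde f=f+2/(1+e^x)$ belongs to an equivalent model in $\mathfrak M$.

**Remark 2.** The restriction to one confounder is needed. Let $\varepsilon_X$ and $\varepsilon_Y$ be standard normal. For every $\beta$,
$$
Y=f(X,Z)+\beta\{X-g(Z)\}+\{U-\beta\varphi(U)\}+(\varepsilon_Y-\beta\varepsilon_X).
$$
The covariance matrix of $(\varepsilon_X,\varepsilon_Y-\beta\varepsilon_X)$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most one. So one additional Gaussian confounder makes every $\beta$ compatible with the data.

### 3.3 Implications for Three Kinds of Invalid Instrument

We have not computed $\mathcal P$. Variation in the instrument, however, gives conditions that can be checked by hand.

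We begin with randomized instruments, for which only exclusion is in doubt. Let $\mathfrak M_{\rm exo}\subset\mathfrak M$ consist of the models in which $Z$ is independent of $U$ and $f(x,z)=f_1(x)+f_2(z)$.

**Theorem 2 (Violation of Exclusion).** *Let $M\in\mathfrak M_{\rm exo}$, and suppose that $g(Z)$ is not concentrated on an arithmetic progression. Then $M$ is identified in $\mathfrak M_{\rm exo}$.*

*Proof.* See Appendix A.4. ∎

There is no genericity condition here. In particular, the theorem covers direct effects $f_2=ag+\text{const}$, which pass the AIT condition by Proposition 5(i) of Guo et al. (2024).

Next suppose that exclusion is trusted but exogeneity is not. Let $\mathfrak M_{\rm excl}\subset\mathfrak M$ consist of the models with $f(x,z)=f(x)$.

**Theorem 3 (Violation of Exogeneity).** *Let $M\in\mathfrak M_{\rm excl}$. Suppose that the support of $g(Z)$ contains points $a_1,a_2,a_3$ such that the functions $m''(\cdot-a_j)$ are linearly independent on every open interval. Then $M$ is identified in $\mathfrak M_{\rm excl}$.*

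*Proof.* See Appendix A.5. ∎

For logistic or Student noise, distinct translates of $m''$ have distinct complex poles. Any three first-stage levels then suffice, however strongly $Z$ depends on $U$. Example 1 shows that some condition on $m$ is necessary.

Finally, we allow both violations. Let $\mathfrak M_{\rm sm}\subset\mathfrak M$ consist of the models in which the support of $Z$ is a nondegenerate interval and $g$, $f$, $L$ are jointly smooth in their arguments. Put $F(z,v,u)=L_z(u)+m(v-\varphi(u))$, with subscripts on $F$ denoting partial derivatives.

**Theorem 4 (Violation of Both Conditions).** *Let $M\in\mathfrak M_{\rm sm}$. Suppose that, for a dense set of $(z,v)$, no real numbers $\beta\ne0,\rho,\kappa,\gamma$ satisfy*
$$
F_{zu}+\rho F_{vv}+(\gamma/\beta-\rho\beta)F_{vu}+\kappa F_u-\gamma F_{uu}=0\quad\text{for all }u. \tag{4}
$$
*Then $M$ is identified in $\mathfrak M_{\rm sm}$.*

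*Proof.* See Appendix A.6. ∎

Rank conditions on derivatives of a log-density are familiar from simultaneous equations (Matzkin, 2008). Condition (4) involves only the true model, and does not involve $f$.

**Example 2.** Let $U,\varepsilon_Z,\varepsilon_X$ be independent standard normal variables, $Z=U+\varepsilon_Z$, and $\varphi(u)=u^k$ with $k\ge2$. Then $F_{zu}=1$ and $F_{vv}=-1$. The polynomials $F_{vu}$, $F_{uu}$ and $F_u$ have the distinct positive degrees $k-1$, $2k-2$ and $2k-1$ in $u$. So (4) requires $\kappa=\gamma=0$, $\rho\beta=0$ and $\rho=1$, which is impossible. The model is identified in $\mathfrak M_{\rm sm}$ for all smooth $f$ and $g$ and every law of $\varepsilon_Y$.

## 4 Inference with Finite Data

Identification yields two-sided conclusions by a standard minimum-distance argument. Let $\Theta\subset\mathfrak M$ be a compact metric space on which the observed law $P_M$ is weakly continuous in $M$. Let $\theta:\Theta\to\mathbb R$ be continuous and take equal values on models that agree up to constants. For instance, $\theta$ may be a causal contrast, a direct effect, or a measure of dependence between $Z$ and $U$.

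Let $P_n$ be the empirical law of $n$ independent observations. Let $D$ be the maximum mean discrepancy for the kernel $e^{-\|a-a'\|^2}$, which is a weakly continuous metric on probability laws (Gretton et al., 2012). For $\delta\in(0,1)$, put
$$
C_n=\{\theta(M'):M'\in\Theta,\ D(P_{M'},P_n)\le(n\delta)^{-1/2}\}.
$$

**Corollary 1 (Coverage and Consistency).** *For every $M\in\Theta$ and every $n$, the set $C_n$ contains $\theta(M)$ with probability at least $1-\delta$. If $M$ is identified in $\Theta$, then for every $\eta>0$ it lies within $\eta$ of $\theta(M)$ with probability tending to one.*

*Proof.* The kernel is bounded by $1$, so $\mathbb E\,D(P_M,P_n)^2\le1/n$. Markov's inequality gives coverage. The set $\{M':|\theta(M')-\theta(M)|\ge\eta\}$ is compact and contains no model equivalent to $M$. Hence $D(P_{M'},P_M)$ is bounded away from zero on it, which gives the second claim. ∎

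Unlike a falsification test, $C_n$ can show that a violation is small.

## 5 Conclusions

With a scalar confounder that acts nonlinearly, the validity of a single instrument is generically determined by the observed distribution, and the causal effect is recovered whatever the answer. These results compare models within $\mathfrak M$, so nonlinear confounding and a light-tailed confounder are maintained assumptions. We have not listed the exceptional models explicitly, and Corollary 1 gives neither a rate nor an efficient algorithm. These questions remain open, as does the case of heavy-tailed confounders.

## Appendix A. Proofs

We use two classical facts. The first is a consequence of Hadamard's factorization theorem (Levin, 1996).

**Fact 1.** *If $G$ and $H$ are entire functions of order at most $2$ and $G/H$ has neither zeros nor poles, then $G/H=e^Q$ for a polynomial $Q$ of degree at most $2$.*

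**Fact 2.** *Let $\omega_1,\dots,\omega_k$ be pairwise non-proportional linear forms in two variables. Let $0\le r\le k$, let $\eta_i$ be a linear form not proportional to $\omega_i$ for $i\le r$, and put $n=k+r-1$. Then the forms $\omega_i^n$ $(i\le k)$ and $\omega_i^{n-1}\eta_i$ $(i\le r)$ are a basis of the forms of degree $n$.*

Indeed, suppose that a linear functional $\ell$ vanishes on these forms. The homogeneous polynomial $\omega\mapsto\ell(\omega^n)$ has degree $n$ and has $n+1$ projective zeros, counted with multiplicity. It therefore vanishes, and so does $\ell$.

### A.1 Proof of Proposition 1

**Step 1: the discrepancy is Gaussian.** Let $K_{x,z}(\zeta)=\mathbb E[e^{\zeta U}\mid X=x,Z=z]$, and let $\chi$ be the characteristic function of $\varepsilon_Y$. For almost every $(x,z)$, Assumption 2 makes $K_{x,z}$ and $\tilde K_{x,z}$ entire of order at most $2$, and equivalence gives
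$$
e^{isf(x,z)}K_{x,z}(is)\chi(s)=e^{is\tilde f(x,z)}\tilde K_{x,z}(is)\tilde\chi(s),\qquad s\in\mathbb R .
$$
The meromorphic function
$$
\lambda(\zeta)=e^{\zeta(\tilde f-f)(x,z)}\,\tilde K_{x,z}(\zeta)/K_{x,z}(\zeta)
$$
thus equals $\chi(s)/\tilde\chi(s)$ at $\zeta=is$ for small $s$. By the identity theorem, it does not depend on $(x,z)$.

For each $\zeta$, Assumption 3 lets us choose $(x,z)$ with $K_{x,z}(\zeta)\neq0$, so $\lambda$ has no poles. The same assumption for $\tilde M$ shows that it has no zeros. Also, $\lambda(0)=1$ and $\lambda>0$ on $\mathbb R$. Fact 1 gives $\lambda(\zeta)=\exp(a\zeta+\sigma\zeta^2/2)$ with $a,\sigma$ real.

It remains to show that $\sigma=0$. Exchanging the models if necessary, suppose that $\sigma>0$. Then
$$
(Z,X,\tilde U)\overset d=(Z,X,S+N), \tag{5}
$$
where $S=U+b(X,Z)$ and $N\sim\mathcal N(0,\sigma)$ is independent of $(Z,X,S)$.

**Step 2: $\tilde\varphi$ is quadratic.** Fix $z$ for which (5) holds conditionally, and let $p_N$ be the density of $N$. For real $\eta$, the function
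$$
H_\eta(u)=\mathbb E[e^{i\eta X}p_N(u-S)\mid Z=z]
$$
is entire and satisfies $|H_\eta(u)|\le C e^{(\operatorname{Im}u)^2/2\sigma}$. Computing it in the model $\tilde M$ gives, for real $u$,
$$
H_\eta(u)=\mathbb E\big[e^{i\eta(\tilde g(z)+\tilde\varepsilon_X)}\big]\,e^{i\eta\tilde\varphi(u)}H_0(u),\qquad H_0=e^{\tilde L_z}.
$$
For small $\eta\ne0$ the first factor is nonzero, so
$$
i\eta\,\tilde\varphi'=H_\eta'/H_\eta-H_0'/H_0 .
$$
Thus $\tilde\varphi'$ has a meromorphic extension whose residues lie in $(i\eta)^{-1}\mathbb Z$ for every small $\eta\neq0$. These residues must vanish. Hence $H_\eta/H_0$ has neither zeros nor poles, and Fact 1 shows that $\tilde\varphi$ is a polynomial of degree at most $2$. By Assumption 1, its degree is exactly $2$.

**Step 3: a contradiction.** If $p$ is a mixture of translates of $p_N$, then $\log p(u)+u^2/2\sigma$ is the logarithm of a Laplace transform, and is therefore convex. By (5) and continuity,
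$$
\partial_u^2\big[\tilde L_z(u)+\tilde m(x-\tilde g(z)-\tilde\varphi(u))\big]\ge-1/\sigma\quad\text{for all }x,u.
$$
Since $e^{\tilde m}$ is integrable, there is a point $e_0$ with $\tilde m''(e_0)<0$. Evaluating at $x=e_0+\tilde g(z)+\tilde\varphi(u)$ yields
$$
\tilde L_z''(u)\ge-1/\sigma-\tilde m''(e_0)\tilde\varphi'(u)^2+\tilde m'(e_0)\tilde\varphi''.
$$
The right side tends to $+\infty$ as $|u|\to\infty$, contradicting the integrability of $e^{\tilde L_z}$.

So $\sigma=0$, which is (2). The map $(x,u)\mapsto(x,u+b(x,z))$ has Jacobian one. Equating the continuous conditional densities gives (3). ∎

### A.2 Two Lemmas

In both lemmas, $M$, $\tilde M$ and $b$ are as in Proposition 1.

**Lemma 1.** *If $b(\cdot,z)$ is constant for almost every $z$, the two models agree up to constants.*

*Proof.* Write $b=b(z)$. Exponentiating (3) and integrating over $x$ gives $L_z(u)=\tilde L_z(u+b(z))$. Then (3) says that $\tilde m$ is the translate of $m$ by
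$$
g(z)+\varphi(u)-\tilde g(z)-\tilde\varphi(u+b(z)).
$$
A probability density has no nonzero period, so this amount does not depend on $(z,u)$. Hence $\varphi'(u)=\tilde\varphi'(u+b(z))$. Since $\varphi'$ is not periodic, $b$ is constant. It follows that $f-\tilde f$ and $g-\tilde g$ are constant, and (2) completes the proof. ∎

For fixed $z$, we write $b(x)=b(x,z)$ and regard the following as functions of $(x,u)$:
$$
\tilde u=u+b(x),\qquad e=x-g(z)-\varphi(u),\qquad \tilde e=x-\tilde g(z)-\tilde\varphi(\tilde u).
$$
Let $G(x,u)$ be the common value of the two sides of (3).

**Lemma 2.** *If $b(\cdot,z)$ is not constant, there is an open disc on which $dx,du,d\tilde u,de,d\tilde e$ are pairwise non-proportional and $m''(e)\,\tilde m''(\tilde e)\,G_u\ne0$.*

*Proof.* Choose an interval $I$ on which $\beta=b'\neq0$, and put $\Omega=I\times\mathbb R$. Up to sign, each determinant of two of the five forms is one of
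$$
1,\quad\beta,\quad\varphi',\quad\tilde\varphi',\quad1+\beta\varphi',\quad1-\beta\tilde\varphi',\quad \Delta=\varphi'-\tilde\varphi'-\beta\varphi'\tilde\varphi' .
$$
The first six are nonzero on a dense open subset of $\Omega$, because $\varphi'$ and $\tilde\varphi'$ are constant on no interval. The same holds for $m''(e)$ and $\tilde m''(\tilde e)$, because $e$ and $\tilde e$ are submersions. It also holds for $G_u$, because $G_{xu}=-\varphi'(u)m''(e)$. It therefore suffices to show that $\Delta$ is not identically zero on $\Omega$.

Suppose that it is, and let $J$ be a component of $\{\varphi'\neq0\}$. On $I\times J$ we then have $\tilde\varphi'(\tilde u)\ne0$ and
$$
1/\tilde\varphi'(\tilde u)=1/\varphi'(u)+\beta(x).
$$
Apply $\partial_u$ and then $\partial_u-\beta^{-1}\partial_x$, which annihilates functions of $\tilde u$. This shows that $1/\varphi'$ is affine on $J$. It would be unbounded near a finite endpoint of $J$, so $J=\mathbb R$. An affine function without zeros is constant. Hence $\varphi$ is affine, contrary to Assumption 1. ∎

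### A.3 Proof of Theorem 1

By Proposition 1 and Lemma 1, there is an equivalent model for which (3) holds with nonconstant $b(\cdot,z)$ on a set of $z$ of positive probability. Fix such a $z$, write $L=L_z$, and work on the disc from Lemma 2.

**Step 1: state variables.** Define
$$
\Lambda_j=L^{(j)}(u)-m'(e)\varphi^{(j)}(u),
$$
and define $\tilde\Lambda_j$ in the same way from the second model. Let $s(x,u)\in\mathbb R^{33}$ list

- $\Lambda_1,\dots,\Lambda_5$, $\ \varphi',\dots,\varphi^{(4)}$ and $m',\dots,m^{(5)}$;
- the fourteen corresponding quantities for $\tilde M$;
- $b',\dots,b^{(5)}$.

Each function is evaluated at its own argument. Let
$$
w=\big(\Lambda_6,\ \varphi^{(5)},\ m^{(6)},\ \tilde\Lambda_6,\ \tilde\varphi^{(5)},\ \tilde m^{(6)},\ b^{(6)}\big).
$$
We have $d\Lambda_j=\Lambda_{j+1}\,du-m''\varphi^{(j)}\,de$, and the coefficients of $d\tilde u$, $de$, $d\tilde e$ are polynomials in $s$. Hence $\partial_xs$ and $\partial_us$ are fixed polynomials in $(s,w)$.

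**Step 2: the sixth derivative of (3) determines $w$.** Let $d^k$ denote the $k$-th derivative along a constant direction in the $(x,u)$-plane, regarded as a form of degree $k$ in that direction. Let $B_{6,j}$ be the partial Bell polynomials. By Faà di Bruno's formula, $d^6$ of the right side of (3) equals
$$
\sum_{j=1}^6\tilde\Lambda_j\,B_{6,j}(d\tilde u,d^2\tilde u,\dots)+\sum_{j=2}^6\tilde m^{(j)}B_{6,j}(d\tilde e,d^2\tilde e,\dots).
$$
Here the term $\tilde m'\,d^6\tilde e$ has been absorbed into the first sum.

In the first sum, entries of $w$ occur only in $\tilde\Lambda_6\,(d\tilde u)^6$ and in $\tilde\Lambda_1\,d^6\tilde u=G_u\,b^{(6)}(dx)^6$. In the second, they occur only in $\tilde m^{(6)}(d\tilde e)^6$ and in $6\tilde m''\,d\tilde e\;d^5\tilde e$. Moreover, $d^5\tilde e+\tilde\varphi^{(5)}(d\tilde u)^5$ is polynomial in $s$.

The left side of (3) is expanded in the same way. Subtracting, we find that
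$$
\begin{aligned}
&\Lambda_6(du)^6-6m''\varphi^{(5)}(du)^5de+m^{(6)}(de)^6\\
&\quad-\tilde\Lambda_6(d\tilde u)^6+6\tilde m''\tilde\varphi^{(5)}(d\tilde u)^5d\tilde e-\tilde m^{(6)}(d\tilde e)^6-G_u\,b^{(6)}(dx)^6
\end{aligned}
$$
is a form whose coefficients are fixed polynomials in $s$.

By Lemma 2 and Fact 2 with $k=5$ and $r=2$, the seven sextic forms displayed are linearly independent. The factors $m''$, $\tilde m''$ and $G_u=\tilde\Lambda_1$ are nonzero. Cramer's rule therefore expresses $w$ as a fixed rational function of $s$ over $\mathbb Q$, whose denominator does not vanish on the disc.

**Step 3: elimination.** By Steps 1 and 2, $\partial_xs$ and $\partial_us$ are fixed rational functions of $s$. The functions $\varphi'(u)$, $m'(e)$ and $L'(u)=\Lambda_1+m'\varphi'$ are polynomials in $s$. Apply $\partial_u$ repeatedly to $\varphi'$ and $L'$, and $\partial_x$ repeatedly to $m'$. This shows that every derivative of positive order of $\varphi$, $L$ and $m$ is a fixed element of $\mathbb Q(s)$, with denominator nonzero on the disc.

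The field $\mathbb Q(s)$ has transcendence degree $33$. So, for each of the three functions, the first $34$ derivatives satisfy a fixed nonzero polynomial relation over $\mathbb Z$. Let $\mathcal P$ be the product of these three polynomials. The images of the disc under $u$ and $e$ are open intervals, which proves the first claim.

For the second claim, fix a point of the disc. The $36$ numbers $s,u,e,\varphi(u)$ at that point determine the Taylor series of $\varphi$, $L'$ and $m'$. The additive constants in $L$ and $m$ are fixed by the normalization of the densities. ∎

### A.4 Proof of Theorem 2

Let $\tilde M\in\mathfrak M_{\rm exo}$ be equivalent to $M$, and write $b(x,z)=b_1(x)+b_2(z)$.

**Step 1: $b_1$ is affine.** This is the control function argument of Newey et al. (1999) and Chu et al. (2001). Both $V=X-g(Z)$ and $X-\tilde g(Z)$ are independent of $Z$, so $g-\tilde g$ is constant. By (2), both $(V,U)$ and $(V,U+b(X,Z))$ are independent of $Z$.

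Conditional means given $(V,Z)$ now show that $b_1(v+g(z))+b_2(z)$ does not depend on $z$. Thus $b_1'$ has the periods $g(z)-g(z')$, which generate a dense subgroup of $\mathbb R$. So $b_1'$ is a constant $\beta$, and $b(X,Z)=\beta V+\text{const}$. If $\beta=0$, Lemma 1 applies. Suppose that $\beta\ne0$.

**Step 2: a reversible additive noise model.** Put $T=U+b(X,Z)$, $A(u)=u+\beta\varphi(u)$ and $B(t)=t-\beta\tilde\varphi(t)$. The two models give
$$
T=A(U)+\xi,\qquad U=B(T)+\tilde\xi,
$$
with $\xi$ independent of $U$ and $\tilde\xi$ independent of $T$. These noises have smooth log-densities $\mu$ and $\tilde\mu$. Zhang and Hyvärinen (2009) classified such pairs under further regularity conditions. We prove directly what we need.

The mixed derivative of the joint log-density of $(U,T)$ is
$$
R=-\mu''(t-A(u))\,A'(u)=-\tilde\mu''(u-B(t))\,B'(t). \tag{6}
$$
Choose an interval $I$ on which $A'A''\ne0$. Put $k=(\log|\mu''|)''/\mu''$, and define $\tilde k$ likewise. Where $u\in I$ and $R\neq0$,
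$$
k(t-A(u))=R^{-1}\partial_u\partial_t\log|R|=\tilde k(u-B(t)).
$$
The two arguments have independent differentials unless $A'(u)B'(t)=1$. That set is nowhere dense, because $A''B'\neq0$. Hence $k$ is locally constant on $\{\mu''\ne0\}$.

On a component of $\{\mu''<0\}$ we therefore have $\mu'''=(k\mu'+c_1)\mu''$ for constants $k,c_1$. This linear equation for $\mu''$ prevents it from vanishing at a finite endpoint. So $\mu''<0$ on $\mathbb R$, and
$$
\mu''=\tfrac k2\mu'^2+c_1\mu'+c_0\quad\text{on }\mathbb R. \tag{7}
$$
By (6), $B'$ has no zeros.

**Step 3: both cases of (7) are impossible.** Suppose first that $(k,c_1)\neq(0,0)$. If $k\ne0$, then $\mu'$ is bounded, since an unbounded solution of (7) blows up in finite time. If $k=0$, then $\mu'$ is a constant plus an exponential. In either case $\mu'$ is bounded above or below.

Integrating (6) in $u$ at fixed $t$ gives
$$
B'(t)\,\tilde\mu'(u-B(t))=-\mu'(t-A(u))+\text{const}.
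$$
So $\tilde\mu'$ is also bounded above or below, and the density of $\tilde\xi$ is at least $C^{-1}e^{-C|y|}$ on a half-line. But Assumption 2 and Fubini's theorem give $\mathbb E\,e^{c(y_0+\tilde\xi)^2}<\infty$ for some $y_0$. This is a contradiction.

Suppose instead that $k=c_1=0$. Then (6) reads $\tilde\mu''(u-B(t))=c_0A'(u)/B'(t)$ with $c_0<0$. Applying $B'(t)\partial_u+\partial_t$ gives
$$
A''(u)+A'(u)\,(1/B')'(t)=0 .
$$
Taking $u\in I$ shows that $1/B'$ is affine with nonzero slope. It then has a zero, which is impossible. ∎

### A.5 Proof of Theorem 3

Let $\tilde M\in\mathfrak M_{\rm excl}$ be equivalent to $M$, so that $b=b(x)$. Suppose that $b$ is not constant. The functions
$$
(y_1,y_2,y_3,y_4)=\big(u,\ \tilde u,\ x-\varphi(u),\ x-\tilde\varphi(\tilde u)\big)
$$
do not depend on $z$. By Lemma 2, their differentials are pairwise non-proportional on a disc $O$.

Call a quadruple of smooth functions $(R_1,\dots,R_4)$ a *relation* if $\sum_iR_i(y_i)$ is constant on $O$. Modulo constants, the relations form a space of dimension at most $3$. This is Bol's bound (Blaschke and Bol, 1938), and we recall its proof.

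By Fact 2, the third differential of a relation expresses the $R_i'''$ linearly in terms of the $R_i'$ and $R_i''$. These eight functions thus solve a linear differential system, and are determined by their values at one point. At that point, the first differential imposes two independent conditions on the $R_i'$. The second imposes three on the $R_i''$. This leaves at most three dimensions.

One relation is $(\varphi,-\tilde\varphi,\mathrm{id},-\mathrm{id})$. For almost every $z$, equation (3) gives another, whose third entry is $m(\cdot-g(z))$. Taking three such values $z_j$ gives four relations, which must be dependent modulo constants. Differentiating their third entries twice shows that the functions $m''(\cdot-g(z_j))$ are dependent on the interval $y_3(O)$.

Letting $g(z_j)\to a_j$ preserves this dependence and contradicts the hypothesis. So $b$ is constant, and Lemma 1 applies. ∎

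### A.6 Proof of Theorem 4

Let $\tilde M\in\mathfrak M_{\rm sm}$ be equivalent to $M$. Use the coordinates $(z,v,u)$ with $v=x-g(z)$, regard $b$ as a function of $(z,v)$, and put $r=g-\tilde g$. By continuity, (3) holds for every $z$ in the support:
$$
F(z,v,u)=\tilde L_z(\tilde u)+\tilde m\big(v+r(z)-\tilde\varphi(\tilde u)\big),\qquad\tilde u=u+b(z,v).
$$
With $\beta=b_v$, we obtain
$$
F_v-\beta F_u=\tilde m'\big(v+r(z)-\tilde\varphi(\tilde u)\big).
$$
Put $\gamma=b_z-r'\beta$. The operator $E=\partial_z-r'\partial_v-\gamma\partial_u$ annihilates both $v+r(z)$ and $\tilde u$, so $E(F_v-\beta F_u)=0$. Since $F_{zv}=0$, this reads
$$
\beta F_{zu}+r'F_{vv}+(\gamma-r'\beta)F_{vu}+(E\beta)F_u-\beta\gamma F_{uu}=0 .
$$
None of the coefficients depends on $u$. Wherever $\beta\neq0$, division by $\beta$ gives (4) with $\rho=r'/\beta$ and $\kappa=(E\beta)/\beta$. Hence $\beta$ vanishes on a dense set, and so everywhere. Lemma 1 completes the proof. ∎
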